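\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BR}{\mathcal{B}_R}
\newcommand{\uG}{u^{\mathcal{G}}}
\newcommand{\musm}{\mu^{\mathrm{sm}}}
\newcommand{\mufi}{\mu^{\mathrm{fi}}}
\newcommand{\musmG}{\mu^{\mathrm{sm}}_{\mathcal{G}}}
\newcommand{\mufiG}{\mu^{\mathrm{fi}}_{\mathcal{G}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dW}{d_{\mathrm{W}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\textbf{A Short Proof of the Gaussian Approximation\\[1mm]
for Partially Observed Chaotic Systems}}
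\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider a chaotic dynamical system that is partially observed on a fixed time
interval, with time step $h$ and Gaussian noise of variance $\sigma_Z^2$. Paulin,
Jasra, Crisan and Beskos showed that, with probability at least $1-\eps$, the
smoother and the filter are within $O(\sigma_Z\sqrt h)$ of explicit Gaussian laws
in total variation, and within $O(\sigma_Z^2h)$ in Wasserstein distance. We give a
short and elementary proof. One summation by parts reduces all of the randomness to
the maximum of a random walk, and one pointwise bound on the densities gives both
distances. No chaining, matrix concentration or tail integrals are needed. The
dependence on $\eps$ improves from $\log^2(1/\eps)$ to $\log(1/\eps)$, and the
asymptotic optimality of the maximum a posteriori (MAP) estimators follows in a few
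lines.
\end{abstract}

\section{Introduction}

In data assimilation one estimates the state of a dynamical system from partial and
noisy observations. Variational methods such as 4D-Var do this by maximising the
posterior density, which is reasonable when the posterior is nearly Gaussian.
\citet{PJCB} gave a quantitative justification for systems of the form
\begin{equation}\label{ode}
\frac{du}{dt}=-Au-B(u,u)+f,
\end{equation}
where $A$ is a $d\times d$ matrix, $B:\R^d\times\R^d\to\R^d$ is bilinear and
$f\in\R^d$. The Lorenz 63 and Lorenz 96 models are examples. As in that paper, we
make the \emph{trapping ball} assumption: for some $0<R<R'$, we have
$\langle -Av-B(v,v)+f,v\rangle\le0$ whenever $R\le\|v\|\le R'$. Solutions that
start in $\BR:=\{v:\|v\|\le R\}$ then stay there for all $t\ge 0$.

Fix $T>0$, and let $h=T/k$ for an integer $k\ge1$. The solution started from
$u=u(0)$ is observed at the times $t_i=ih$ through
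\begin{equation}\label{obs}
Y_i:=Hu(t_i)-Z_i,\qquad 0\le i\le k,
\end{equation}
where $H$ is a $d_o\times d$ matrix and the $Z_i$ are independent
$\mathcal N(0,\sigma_Z^2I_{d_o})$ vectors.\footnote{\citet{PJCB} write $+Z_i$,
which is the same model because the noise is symmetric. The minus sign is the one
consistent with their formulas (2.4) and (2.6)--(2.8), and it lets us keep their
definitions unchanged. With the plus sign, $Z_i$ must be replaced by $-Z_i$ in
\eqref{AkBk} below.}

The main result of \citet{PJCB} is that the conditional laws of $u(0)$ and $u(T)$
are close to explicit Gaussians when $\sigma_Z\sqrt h$ is small (their Theorems 2.1
and 2.2). Their proof controls the random log-likelihood by covering numbers,
Dudley's entropy integral, concentration of Gaussian suprema and matrix
concentration. It then cuts the space at a radius of order $(\sigma_Z^2h)^{1/3}$
and estimates six integrals for the smoother. The filter requires two coupling
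lemmas and a second set of such estimates.

The contribution of this paper is a simpler proof, based on two observations.
First, the signal is smooth in time. Summation by parts therefore bounds the
derivatives of the noise term in the log-likelihood, at all points at once, by the
maximum of a single random walk. The rest of the argument is deterministic. Second,
the negative log-posterior has two easy quadratic lower bounds, one from Taylor's
theorem and one from identifiability. The smaller of their errors is at most their
geometric mean, which can be absorbed into the quadratic term. This gives a
Gaussian envelope on the whole space, so a single integral suffices. The same
estimates give the mean square error bounds for the MAP estimators (their Theorems
2.3 and 2.4). We do not revisit their results on Newton's method and its
initialisation.

The first observation is a discrete form of the integration by parts used in robust
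filtering by \citet{Clark}; see also \citet{ClarkCrisan}. Comparing unnormalised
densities is classical in Laplace's method, and \citet{PJCB} do so too. We carry
out this comparison by the mean value theorem, as in the stability estimates for
posteriors in \citet{Stuart}.

We know of no other proof of these theorems, but there are general error bounds for
Laplace approximations. The closest to our argument is that of \citet{HK},
motivated by \citet{SSW}. It assumes a global quadratic lower bound around the
mode, and estimates a near and a far integral. \citet{KGB} and \citet{Katsevich}
combine a local log-Sobolev inequality with tail estimates, and obtain good
dependence on the dimension, which we do not track. To apply such bounds here, one
would still have to verify their hypotheses for the random log-likelihood, pass
from the Gaussian centred at the mode to the one in the theorem, and treat the
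filter. For Bernstein--von Mises theorems for infinite dimensional dynamics, see
\citet{Nickl} and \citet{KN}. None of these results is used below. Apart from
calculus and basic facts on differential equations, we use only L\'evy's maximal
inequality and the dual formula for the Wasserstein distance.

Section \ref{secprel} fixes the notation, and Section \ref{secmain} states the
theorems. Section \ref{seclem} contains the estimates, from which the theorems are
deduced in Section \ref{secproof}.

\subsection{Preliminaries}\label{secprel}

Let $\Psi_t$ be the flow of \eqref{ode}, and let $\Phi_t:=H\Psi_t$. We write $J$
for the Jacobian, a prime for the transpose, and $\prec$, $\preceq$ for the usual
order on symmetric matrices. Norms are Euclidean or the associated operator norms.

The vector field is polynomial, so $(t,v)\mapsto\Psi_t(v)$ is smooth in a
neighbourhood of the compact set $[0,T]\times\BR$. Each of its partial derivatives,
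including the mixed ones in $t$ and $v$, is thus bounded on that set. The matrix
$J\Psi_t(v)$ solves a linear differential equation started from $I_d$, so it has
positive determinant. Hence $(J\Psi_T)^{-1}$ is bounded and $\log\det J\Psi_T$ is
Lipschitz on $\BR$. If $G$ is a Lipschitz constant of the vector field on $\BR$,
Gr\"onwall's lemma gives
\begin{equation}\label{bilip}
e^{-GT}\|v-w\|\le\|\Psi_T(v)-\Psi_T(w)\|\le e^{GT}\|v-w\|,\qquad v,w\in\BR.
\end{equation}

Given a prior density $q$ on $\BR$, the \emph{smoother} $\musm$ is the law on $\BR$
with density proportional to
\begin{equation}\label{smoother}
q(v)\exp\Big(-\frac1{2\sigma_Z^2}\sum_{i=0}^k\|Y_i-\Phi_{t_i}(v)\|^2\Big).
\end{equation}
The \emph{filter} $\mufi$ is the image of $\musm$ under $\Psi_T$.

For probability densities $\pi,\gamma$ on $\R^d$ with finite first moments, the
total variation distance is $\dtv(\pi,\gamma):=\frac12\int|\pi-\gamma|$. The
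Wasserstein distance $\dW(\pi,\gamma)$ is the infimum of $\E\|X_1-X_2\|$ over
couplings $(X_1,X_2)$ of $\pi$ and $\gamma$. By Kantorovich--Rubinstein duality
\citep[Remark 6.5]{Villani}, it equals the supremum of $\int\psi\,(\pi-\gamma)$
over $1$-Lipschitz functions $\psi$ with $\psi(0)=0$. Thus $\dW$ bounds the
distance between the means, and
\begin{equation}\label{weighted}
\dtv(\pi,\gamma)+\dW(\pi,\gamma)\le\int_{\R^d}(1+\|x\|)\,|\pi(x)-\gamma(x)|\,dx.
\end{equation}

\section{Main results}\label{secmain}

The initial point $u$ is fixed throughout, and $\PP$ and $\E$ refer to the noise.
We make two assumptions.

\begin{ass}\label{assid}
We have $\|u\|<R$, and there are $c>0$ and $h_{\max}>0$ such that for all
$h=T/k\le h_{\max}$ and $v\in\BR$,
\[
\sum_{i=0}^k\|\Phi_{t_i}(v)-\Phi_{t_i}(u)\|^2\ge\frac ch\,\|v-u\|^2.
\]
\end{ass}

\begin{ass}\label{assq}
The prior density $q$ is positive on $\BR$ and zero elsewhere, and $\log q$ is
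Lipschitz on $\BR$.
\end{ass}

The first is Assumption 2.1 of \citet{PJCB}. The second is implied by their
Assumption 2.3, which requires three bounded derivatives of $\log q$.

\subsection{Gaussian approximation}

Following \citet{PJCB}, let
\begin{equation}\label{AkBk}
A_k:=\sum_{i=0}^k\Big(J\Phi_{t_i}(u)'J\Phi_{t_i}(u)
+J^2\Phi_{t_i}(u)[\cdot,\cdot,Z_i]\Big),\qquad
B_k:=\sum_{i=0}^kJ\Phi_{t_i}(u)'Z_i,
\end{equation}
where $J^2\Phi_{t_i}(u)[\cdot,\cdot,Z_i]$ is the Hessian of
$v\mapsto\langle\Phi_{t_i}(v),Z_i\rangle$ at $u$. When $A_k\succ0$, set
\[
\uG:=u-A_k^{-1}B_k,\qquad \musmG:=\mathcal N\big(\uG,\sigma_Z^2A_k^{-1}\big).
\]
When also $\uG\in\BR$, set
\[
M:=J\Psi_T(\uG),\qquad
\mufiG:=\mathcal N\big(\Psi_T(\uG),\sigma_Z^2MA_k^{-1}M'\big).
\]
In the remaining cases these objects may be defined arbitrarily. Finally, let
\[
\widehat M_1:=\sup_{v\in\BR,\ 0\le t\le T}\|J\Phi_t(v)\|,\qquad
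C_{\|A\|}:=\widehat M_1^2\,(T+h_{\max})+\frac c2.
\]

\begin{theorem}[Gaussian approximation of the smoother]\label{thmsm}
Under Assumptions \ref{assid} and \ref{assq}, there is a constant $K>0$,
independent of $\sigma_Z$, $h$ and $\eps$, with the following property. Let
$0<\eps\le1$ and $K_\eps:=K(1+\log(1/\eps))$. If $h\le h_{\max}$ and
$0<\sigma_Z\sqrt h\le\frac12K_\eps^{-1}$, then with probability at least $1-\eps$,
\begin{equation}\label{event}
\frac c{2h}I_d\prec A_k\prec\frac{C_{\|A\|}}hI_d,\qquad \uG\in\BR,
\end{equation}
and
\[
\dtv(\musm,\musmG)\le K_\eps\,\sigma_Z\sqrt h,\qquad
\dW(\musm,\musmG)\le K_\eps\,\sigma_Z^2h.
\]
\end{theorem}

\begin{theorem}[Gaussian approximation of the filter]\label{thmfi}
The constant $K$ in Theorem \ref{thmsm} can be chosen so that, under the same
conditions and with probability at least $1-\eps$, we have \eqref{event} and
\[
\dtv(\mufi,\mufiG)\le K_\eps\,\sigma_Z\sqrt h,\qquad
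\dW(\mufi,\mufiG)\le K_\eps\,\sigma_Z^2h.
\]
\end{theorem}

\begin{rem}
Theorems 2.1 and 2.2 of \citet{PJCB} have expressions of the form
$C^{(1)}+C^{(2)}\log^2(1/\eps)$ in place of $K_\eps$, both in the condition on
$\sigma_Z\sqrt h$ and in the bounds. Since $K_\eps\le2K+K\log^2(1/\eps)$, they
follow by taking $C^{(1)}=2K$ and $C^{(2)}=K$.
\end{rem}

\subsection{MAP estimators}

Let $\bar u_0$ and $\bar u_T$ be the means of $\musm$ and $\mufi$. Let $\hat u_0$
be any measurably chosen maximiser of \eqref{smoother} over $\BR$, and let
$\hat u_T:=\Psi_T(\hat u_0)$. The next statement combines Theorems 2.3 and 2.4 of
\citet{PJCB}.

\begin{theorem}[Mean square error of the MAP and the posterior mean]\label{thmmap}
Under Assumptions \ref{assid} and \ref{assq}, there is a constant $K'>0$,
independent of $\sigma_Z$ and $h$, such that for $t\in\{0,T\}$, $h\le h_{\max}$ and
$0<\sigma_Z\sqrt h\le1/K'$,
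\begin{gather*}
\sigma_Z^2h/K'\le\E\|\bar u_t-u(t)\|^2\le K'\sigma_Z^2h,\\
\big|\E\|\hat u_t-u(t)\|^2-\E\|\bar u_t-u(t)\|^2\big|\le K'(\sigma_Z^2h)^{3/2}.
\end{gather*}
\end{theorem}

\section{Preliminary results}\label{seclem}

From now on both assumptions hold and $h\le h_{\max}$. The letter $C$ denotes a
positive constant that may change at each occurrence, and $O(a)$ denotes a quantity
of norm at most $Ca$. Constants may depend on the system and on $H$, $q$, $u$, $T$,
$c$ and $h_{\max}$, but never on $\sigma_Z$, $h$, $\eps$ or the noise. Define
\[
\delta:=\sigma_Z\sqrt h,\qquad
S_j:=\frac{\sqrt h}{\sigma_Z}\sum_{i=0}^jZ_i,\qquad
\Lambda:=1+\max_{0\le j\le k}\|S_j\|,\qquad
\theta:=\delta\Lambda^2.
\]
We will often use that $\delta\le\delta\Lambda\le\theta$ and $(k+1)h\le2T$. With
$\varphi_i(v):=\Phi_{t_i}(v)-\Phi_{t_i}(u)$, let
\[
U(v):=\frac h2\sum_{i=0}^k\|\varphi_i(v)\|^2,\qquad
N(v):=h\sum_{i=0}^k\langle\varphi_i(v),Z_i\rangle,\qquad V:=U+N.
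\]
By \eqref{obs} and \eqref{smoother}, the smoother has density proportional to
$q\,e^{-V/\delta^2}$. Differentiation gives
\begin{equation}\label{Q}
\nabla V(u)=\nabla N(u)=hB_k,\qquad Q:=\nabla^2V(u)=hA_k.
\end{equation}
The third derivatives of $U$ are $O(1)$ on $\BR$, and by Assumption \ref{assid},
\begin{equation}\label{U}
\frac c2\|v-u\|^2\le U(v)\le\frac{\widehat M_1^2(T+h_{\max})}2\|v-u\|^2,
\qquad v\in\BR.
\end{equation}

The first lemma is the only probabilistic step in the proof of Theorems
\ref{thmsm} and \ref{thmfi}.

\begin{lem}[The noise term]\label{lemnoise}
For every realisation of the noise,
\begin{equation}\label{N}
\|\nabla^jN(v)\|\le C\delta\Lambda\qquad\text{for }v\in\BR\text{ and }j=1,2,3.
\end{equation}
Moreover, for $0<\eps\le1$,
\begin{equation}\label{tail}
\PP\big(\Lambda^2>C(1+\log(1/\eps))\big)\le\eps.
\end{equation}
\end{lem}

\begin{proof}
We have $hZ_i=\delta(S_i-S_{i-1})$, where $S_{-1}:=0$. Summation by parts gives
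\[
N(v)=\delta\langle\varphi_k(v),S_k\rangle
-\delta\sum_{i=0}^{k-1}\langle\varphi_{i+1}(v)-\varphi_i(v),S_i\rangle.
\]
The derivatives of $\varphi_k$ of order $j$ are $O(1)$. Those of
$\varphi_{i+1}-\varphi_i$ are $O(h)$, because $\partial_tJ^j\Phi_t(v)$ is bounded.
Since $kh=T$, this proves \eqref{N}.

L\'evy's inequality \citep[Proposition 2.3]{LT} states that the partial sums of
independent symmetric random vectors satisfy
$\PP(\max_{j\le k}\|S_j\|>a)\le2\PP(\|S_k\|>a)$ for $a>0$. The coordinates of $S_k$
are centred normal with variance $(k+1)h\le2T$, so the right side is at most
$4d_o\exp(-a^2/(4Td_o))$. Taking $a^2=4Td_o\log(4d_o/\eps)$ gives \eqref{tail}.
\end{proof}

Next we describe the smoother in the coordinate $x=(v-\uG)/\delta$.

\begin{prop}[Two bounds on the log-posterior]\label{propF}
There is a constant $\theta_0\in(0,1]$ such that the following holds when
$\theta\le\theta_0$. First,
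\begin{equation}\label{centre}
\frac c2I_d\prec Q\prec C_{\|A\|}I_d,\qquad
\|\uG-u\|\le C\delta\Lambda\le\frac{R-\|u\|}2,
\end{equation}
so \eqref{event} holds. Second, on $D:=\{x:\uG+\delta x\in\BR\}$, the function
\[
F(x):=\frac{V(\uG+\delta x)-V(\uG)}{\delta^2}-\log\frac{q(\uG+\delta x)}{q(\uG)}
\]
satisfies
\begin{align}
\big|F(x)-\tfrac12x'Qx\big|&\le C\big(\theta\|x\|+\delta\|x\|^3\big),
\label{taylor}\\
F(x)&\ge\frac c8\|x\|^2-C\theta\|x\|.\label{envelope}
\end{align}
\end{prop}

\begin{proof}
Since $u$ is an interior point of $\BR$, \eqref{U} implies
$cI_d\preceq\nabla^2U(u)\preceq\widehat M_1^2(T+h_{\max})I_d$. By \eqref{N},
$\|\nabla^2N(u)\|\le C\theta_0<c/2$ if $\theta_0$ is small. This gives the bounds
on $Q$. Then $\uG-u=-Q^{-1}\nabla N(u)=O(\delta\Lambda)$, and \eqref{centre}
follows for small $\theta_0$.

By \eqref{N} and $\delta\Lambda\le1$, the third derivatives of $V$ are $O(1)$ on
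$\BR$. As $\nabla V(u)=Q(u-\uG)$, Taylor's theorem at $u$ gives
\[
\nabla V(w)=Q(w-\uG)+O(\|w-u\|^2),\qquad w\in\BR.
\]
Let $x\in D$ and $v:=\uG+\delta x$. On the segment from $\uG$ to $v$ we have
$\|w-u\|^2\le C\delta^2(\Lambda^2+\|x\|^2)$. Integrating along this segment,
\[
\frac{V(v)-V(\uG)}{\delta^2}
=\tfrac12x'Qx+O\big(\delta\|x\|(\Lambda^2+\|x\|^2)\big).
\]
The prior contributes $O(\delta\|x\|)$ to $F$, so \eqref{taylor} holds.

For \eqref{envelope} we need a second, cruder bound. Since
$v-u=\delta(x+O(\Lambda))$ and $N(u)=0$, the estimates \eqref{U} and \eqref{N} give
\[
\frac{U(v)}{\delta^2}\ge\frac c2\|x\|^2-C\Lambda\|x\|,\qquad
\frac{|N(v)|}{\delta^2}\le C\Lambda(\|x\|+\Lambda),\qquad
\frac{V(\uG)}{\delta^2}\le C\Lambda^2.
\]
Also $\log q$ is bounded on $\BR$ and $\Lambda\ge1$. Hence
\begin{equation}\label{crude}
F(x)\ge\frac c2\|x\|^2-C\Lambda\|x\|-C\Lambda^2\ge\frac c4\|x\|^2-C\Lambda^2.
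\end{equation}
As $\frac12x'Qx\ge\frac c4\|x\|^2$, the better of \eqref{taylor} and \eqref{crude}
yields
\[
F(x)\ge\frac c4\|x\|^2-C\theta\|x\|-C\min\big(\delta\|x\|^3,\Lambda^2\big).
\]
The minimum is at most the geometric mean, so for every $\eta>0$,
\[
\min\big(\delta\|x\|^3,\Lambda^2\big)\le\|x\|\sqrt{\theta\|x\|}
\le\eta\|x\|^2+\frac{\theta\|x\|}{4\eta}.
\]
Taking $\eta$ to be a sufficiently small constant proves \eqref{envelope}.
\end{proof}

The last lemma turns bounds of this kind into distances. It is stated for arbitrary
$Q$, $D$, $F$ and $\theta$, since we will also apply it to the filter.

\begin{lem}[Comparison with a Gaussian]\label{lemcomp}
Let $L\ge1$ and $\theta>0$, and let $Q$ be symmetric with
$L^{-1}I_d\preceq Q\preceq LI_d$. Suppose that a Borel set $D\subset\R^d$ and a
Borel function $F:D\to\R$ satisfy
\begin{enumerate}
\item[(i)] $|F(x)-\frac12x'Qx|\le L\theta(1+\|x\|^3)$ for $x\in D$,
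\item[(ii)] $F(x)\ge\|x\|^2/L-L$ for $x\in D$,
\item[(iii)] $L\theta\|x\|\ge1$ for $x\notin D$.
\end{enumerate}
There is an $L'>0$, depending only on $L$ and $d$, such that if $\theta\le1/L'$,
then the probability density $\pi\propto1_De^{-F}$ is well defined and, with
$\gamma$ the density of $\mathcal N(0,Q^{-1})$,
\[
\dtv(\pi,\gamma)+\dW(\pi,\gamma)\le L'\theta.
\]
\end{lem}

\begin{proof}
Let $p:=1_De^{-F}$ and $g(x):=e^{-x'Qx/2}$. Both are at most $e^{L-\|x\|^2/(2L)}$.
On $D$, the mean value theorem gives $|p-g|\le|F-\frac12x'Qx|\max(p,g)$. Outside
$D$, we have $|p-g|=g\le L\theta\|x\|g$. So for every $x\in\R^d$,
\[
|p(x)-g(x)|\le L\theta\,(1+\|x\|^3)\,e^{L-\|x\|^2/(2L)}.
\]
Therefore $\Delta:=\int(1+\|x\|)|p-g|\,dx$ is at most $\theta$ times a constant
depending only on $L$ and $d$.

It remains to normalise. The masses $a:=\int p$ and $a_0:=\int g$ satisfy
$|a-a_0|\le\Delta$ and $a_0\ge(2\pi/L)^{d/2}\ge L^{-d/2}$, so
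$a\ge\frac12L^{-d/2}$ for small $\theta$. Now
\[
\pi-\gamma=\frac{(p-g)+(a_0-a)\gamma}a,\qquad\int\|x\|\gamma(x)\,dx\le\sqrt{dL}.
\]
Thus the right side of \eqref{weighted} is at most $2L^{d/2}(2+\sqrt{dL})\Delta$.
\end{proof}

\section{Proof of the main results}\label{secproof}

\subsection{Gaussian approximation}

In both proofs we fix a realisation of the noise with $\theta\le\theta_0$. We
decrease the constant $\theta_0$, if necessary, to meet the smallness condition of
Lemma \ref{lemcomp}.

\subsubsection{Gaussian approximation for the smoother}

\begin{proof}[Proof of Theorem \ref{thmsm}]
The map $v\mapsto(v-\uG)/\delta$ sends $\musmG$ to $\mathcal N(0,Q^{-1})$, and
$\musm$ to the law with density proportional to $1_De^{-F}$, with $D$ and $F$ as in
Proposition \ref{propF}. We apply Lemma \ref{lemcomp} with a large constant $L$.
The bounds on $Q$ and conditions (i) and (ii) follow from
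\eqref{centre}--\eqref{envelope}, since $\delta\le\theta\le1$. Condition (iii)
holds because $\theta\|x\|\ge\delta\|x\|\ge(R-\|u\|)/2$ for $x\notin D$. Undoing
the map preserves $\dtv$ and multiplies $\dW$ by $\delta$. Hence
\begin{equation}\label{pathsm}
\dtv(\musm,\musmG)\le C\theta,\qquad\dW(\musm,\musmG)\le C\delta\theta
\qquad\text{whenever }\theta\le\theta_0.
\end{equation}
By \eqref{tail}, with probability at least $1-\eps$ we have
$\theta\le C\delta(1+\log(1/\eps))=(C/K)K_\eps\delta$. By hypothesis
$K_\eps\delta\le\frac12$. So if $K$ is large enough, then on this event
$\theta\le\theta_0$, \eqref{event} holds, and the bounds in \eqref{pathsm} are at
most $K_\eps\delta$ and $K_\eps\delta^2$.
\end{proof}

\subsubsection{Gaussian approximation for the filter}

\begin{proof}[Proof of Theorem \ref{thmfi}]
We now use the affine map $z\mapsto y:=M^{-1}(z-\Psi_T(\uG))/\delta$, which sends
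$\mufiG$ to $\mathcal N(0,Q^{-1})$. Let $\widetilde D$ be the image of
$\Psi_T(\BR)$. Putting $z=\Psi_T(\uG+\delta x)$ defines a smooth bijection
$x\mapsto y$ from $D$ to $\widetilde D$. By \eqref{bilip} and Taylor's theorem,
\[
\|x\|/C\le\|y\|\le C\|x\|,\qquad\|y-x\|\le C\delta\|x\|^2,
\qquad\text{and so}\qquad|y'Qy-x'Qx|\le C\delta\|x\|^3.
\]
By the change of variables formula, the image of $\mufi$ has density proportional
to $1_{\widetilde D}e^{-\widetilde F}$, where
\[
\widetilde F(y):=F(x)+\log\frac{\det J\Psi_T(\uG+\delta x)}{\det J\Psi_T(\uG)}
=F(x)+O(\delta\|x\|).
\]
By the last two displays, conditions (i) and (ii) of Lemma \ref{lemcomp} pass from
$F$ to $\widetilde F$, with a larger constant $L$.

To check (iii), let $z\notin\Psi_T(\BR)$. The segment from $\Psi_T(\uG)$ to $z$
contains a boundary point $\Psi_T(w)$, $w\in\BR$, of the compact set
$\Psi_T(\BR)$. By the inverse function theorem, $\Psi_T$ maps interior points to
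interior points, so $\|w\|=R$. Then \eqref{bilip} and \eqref{centre} give
\[
\|M\|\,\theta\|y\|\ge\|z-\Psi_T(\uG)\|\ge e^{-GT}\|w-\uG\|
\ge e^{-GT}(R-\|u\|)/2.
\]
Since $\|M\|\le C$, the lemma applies. Undoing the affine map preserves $\dtv$ and
multiplies $\dW$ by at most $\delta\|M\|$. Hence
\begin{equation}\label{pathfi}
\dtv(\mufi,\mufiG)\le C\theta,\qquad\dW(\mufi,\mufiG)\le C\delta\theta
\qquad\text{whenever }\theta\le\theta_0.
\end{equation}
The theorem follows from \eqref{tail}, exactly as for the smoother.
\end{proof}

\subsection{Mean square error of the MAP and the posterior mean}

\begin{proof}[Proof of Theorem \ref{thmmap}]
Let $t\in\{0,T\}$ and $b:=h\|B_k\|$. By \eqref{Q} and \eqref{N}, $b\le C\theta$. We
claim that for every realisation of the noise,
\begin{equation}\label{three}
\|\hat u_t-\bar u_t\|\le C\theta^2,\qquad
\|\bar u_t-u(t)\|\le C\theta,\qquad
b\le C\|\bar u_t-u(t)\|+C\theta^2.
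\end{equation}
If $\theta>\theta_0$, this holds because $\hat u_t,\bar u_t,u(t)\in\BR$ and
$b\le C\theta^2/\theta_0$. Suppose that $\theta\le\theta_0$, and write
$\hat u_0=\uG+\delta\hat x$. Then $F(\hat x)\le F(0)=0$, so $\|\hat x\|\le C\theta$
by \eqref{envelope}. By \eqref{bilip}, $\hat u_t$ is therefore within
$C\delta\theta\le C\theta^2$ of $\Psi_t(\uG)$. So is $\bar u_t$, by the Wasserstein
bounds in \eqref{pathsm} and \eqref{pathfi}. Finally, $\uG-u=-Q^{-1}hB_k$, so
$b/C\le\|\Psi_t(\uG)-u(t)\|\le Cb$ by \eqref{centre} and \eqref{bilip}. This proves
\eqref{three}.

Integrating the tail bound \eqref{tail} gives $\E\Lambda^8\le C$, and thus
$\E\theta^j\le C\delta^j$ for $j=2,3,4$. The second inequality in \eqref{three}
gives $\E\|\bar u_t-u(t)\|^2\le C\delta^2$. By \eqref{AkBk},
$\E b^2=\delta^2\operatorname{tr}\nabla^2U(u)\ge cd\,\delta^2$, so the third gives
\[
cd\,\delta^2\le C\,\E\|\bar u_t-u(t)\|^2+C\delta^4.
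\]
For small $\delta$, this is the required lower bound. The first two inequalities
give
\[
\big|\|\hat u_t-u(t)\|^2-\|\bar u_t-u(t)\|^2\big|
\le\|\hat u_t-\bar u_t\|\big(\|\hat u_t-\bar u_t\|+2\|\bar u_t-u(t)\|\big)
\le C(\theta^4+\theta^3),
\]
and the expectation of the right side is at most $C\delta^3$ for $\delta\le1$.
\end{proof}

\section{Conclusion}

The Gaussian approximation theorems of \citet{PJCB} follow from the deterministic
bounds \eqref{pathsm} and \eqref{pathfi}, in which the noise appears only through
$\Lambda$. Once the posterior is defined by \eqref{smoother}, the law of the noise
matters only for the tail bound \eqref{tail}. Theorems \ref{thmsm} and \ref{thmfi}
therefore hold for this posterior under any noise that satisfies \eqref{tail},
whether or not it is Gaussian or independent. The argument does rely on the
smoothness of the signal in time. As in the original theorems, the dimension $d$
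and the window $T$ are fixed, and the constants may grow quickly with both.

\end{document}
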